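\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wopt}{w^{\mathrm{OPT}}}
\newcommand{\smax}{s^{\max}}
\newcommand{\mech}{\texttt{\textup{SecRound}}}
\newcommand{\old}{\texttt{\textup{T-2P-UPBReD}}}
\newcommand{\rem}[1]{\smallskip\noindent\textsc{Remark (#1).}}
\setlist{leftmargin=18pt,itemsep=1pt,topsep=2pt}

\title{Exactly Truthful Gradients in Finitely Many Rounds:\\ Federated Learning with Forward-Looking Data Owners}
\author{Claude}
\date{Autonomous unpublished manuscript}

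\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL), a strategic client can withhold data, and it can distort its gradients to pull the shared model towards its own optimum. Doshi, Ghosh and Nath gave a mechanism that obtains full contribution and learns the optimal model. Its gradient reports are only approximately truthful, and only against deviations in a single round. We reduce the gain from misreporting to zero. Our mechanism, \mech{}, rounds the trained model with a secret random seed and stops once further reports cannot change the rounded model. No client can raise its expected utility by any adaptive combination of shirking and lying. The deployed model is within $\epsilon$ of the optimum after $O(\sqrt\kappa\log(m\kappa/\epsilon))$ expected rounds, where $m$ is the dimension and $\kappa$ the condition number. Under the assumptions of Doshi et al., clients report gradients of slightly smoothed losses, and the transfers sum to zero on the truthful path and never run a deficit. If the Hessian is Lipschitz, a new sparse rounding lets clients use ordinary gradients and values. A second payment rule needs no knowledge of the clients' valuations and still runs no deficit. Finally, we show that a deterministic, exactly truthful first-order mechanism needs at least $m$ queries on a class of problems where ours needs $O(\log m)$.
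\end{abstract}

\section{Introduction}

Federated learning~\cite{mcmahan} lets many data owners, called agents, train one model while keeping their data. A center repeatedly broadcasts a parameter and averages the gradients that come back. It cannot see how much data an agent used, or whether a reported vector is really a gradient. An agent can therefore save costs by using less data, and an agent with unusual data can profit by exaggerating its updates.

Doshi, Ghosh and Nath~\cite{dgn} treat both problems together. Their main mechanism, \old{}, elicits contributions truthfully, reaches full contribution, converges to the optimal model, and never runs a deficit~\cite[Theorem~3]{dgn}. The theorem has three limitations. Gradient reports are only approximately truthful. Agents are myopic, and an agent who plans ahead can gain an amount linear in the number of rounds (Example~\ref{ex:forward}). And the center must be able to evaluate every agent's valuation.

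The first limitation is shared by all mechanisms for gradient reports that we know of. The classical remedy is to align each agent with the welfare through Groves transfers. But training stops before it reaches the optimum, so an aligned agent gains by lying in a way that completes the optimization. This leads to the question:

\smallskip\noindent
\emph{``Can full contribution and truthful gradients be an exact best response for forward-looking agents, in a mechanism that stops about as soon as training with honest agents would?''}

\smallskip\noindent
We show that they can, and that randomization is essential for this speed.

\begin{table}[t]
\centering\small
\begin{tabular}{l|ccccc}
\toprule
 & Deviations & Gain & Contrib. & Private & Transfers\\
\midrule
Chakarov et al.~\cite{chakarov} & restricted & approx. & no & yes & BB\\
Chen and Wang~\cite{chenwang} & restricted & bounded & no & yes & BB\\
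Distributed VCG~\cite{tanaka,zhang,zhong} & whole run & approx. & no & yes & VCG\\
\old{}~\cite{dgn} & one round & approx. & yes & no & BB$^*$\\
\midrule
\mech{}, sharing rule & whole run & $0$ & yes & no & BB$^*$\\
\mech{}, pivot rule & whole run & $0$ & yes & yes & no deficit\\
\bottomrule
\end{tabular}
\caption{\textbf{Mechanisms for strategic reports in distributed training.} \emph{Gain}: guarantee on the gain from manipulating a finite run. \emph{Contrib.}: unverifiable contributions are incentivized. \emph{Private}: the center need not evaluate valuations. BB: transfers sum to zero. BB$^*$: they sum to zero on the truthful path and never run a deficit.}
\label{tab:compare}
\end{table}

\subsection{Our contributions}
\begin{itemize}
\item \textbf{Exact truthfulness over the whole run.} Under the assumptions of~\cite[Theorem~3]{dgn}, full contribution with truthful reports is an exact ex-post Nash equilibrium of \mech{}, with the same budget guarantee (Theorem~\ref{thm:main}). Truthful gradients stay optimal after every history of training, including histories that contain lies. The number of rounds scales with $\sqrt\kappa$ in place of $\kappa$, up to logarithmic factors.

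\item \textbf{Ordinary gradients suffice.} In general, agents report gradients of their losses averaged over a small cube. When the Hessian is Lipschitz, as in all the loss families of~\cite{dgn}, we avoid this integral. We construct a smooth, unbiased rounding with constant covariance and only $O(m^3)$ possible outcomes at each point (Lemma~\ref{lem:weights}).

\item \textbf{Unknown valuations.} If the average loss remains smooth and strongly convex when one agent is removed, a second payment rule achieves exact truthfulness without the center evaluating any valuation. It needs one extra training run and never runs a deficit.

\item \textbf{The cost of determinism.} A deterministic, exactly truthful mechanism needs at least $m$ value and gradient queries where \mech{} needs $O(\log m)$ in expectation (Theorem~\ref{thm:lower}).
\end{itemize}
Table~\ref{tab:compare} places these results next to earlier ones. Complete proofs are in the appendix.

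\subsection{Related work}

Our model is that of Doshi et al.~\cite{dgn}. We keep their contribution subsidy and their cross-check, which builds on two-stage mechanisms for interdependent values~\cite{mezzetti,nathzoeter}. We replace their training phase and their gradient charge.

\paragraph{Penalties on gradients.} Dorner et al.~\cite{dorner} and Chakarov et al.~\cite{chakarov} discourage manipulation with budget-balanced quadratic penalties. Chen and Wang~\cite{chenwang} remove the server and keep the cumulative gain from scaling and noise injection finite. These works allow stochastic gradients, which we do not, but their guarantees for training are approximate.

\paragraph{Distributed VCG.} Parkes and Shneidman~\cite{parkes} study Groves and Clarke transfers~\cite{groves,clarke} when the agents themselves run the algorithm. For continuous problems, Tanaka et al.~\cite{tanaka} point out that finite termination destroys incentive compatibility, and they prove an asymptotic version. The guarantees of Zhang et al.~\cite{zhang} for FL and of Zhong and Angeli~\cite{zhong} are also approximate.

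\paragraph{Randomized mechanisms.} Nisan and Ronen~\cite{nisanronen} showed that approximate optimization breaks VCG. Exact optimization over a fixed set of lotteries restores it~\cite{dd}. We borrow two ideas from this literature. Dughmi, Roughgarden and Yan~\cite{dry} optimize the expected welfare of a rounded solution, and refine an approximate optimizer until the rounded outcome is determined. Rubinstein and Zhao~\cite{rz} use a seller's secret randomness to stop a buyer's message early without harming incentives. In FL, several agents answer gradient queries adaptively, and their answers need not come from any loss function. Our nested update handles this after every history, and our sparse rounding keeps the rounded objective both convex and cheap to evaluate.

\paragraph{Rounding and lower bounds.} Our first rounding is classical dithering~\cite{schuchman}; see~\cite{woude} for stable rounding in general. The second combines the Freudenthal--Kuhn triangulation~\cite{kuhn} with the principle of local polynomial reproduction~\cite{wendland}. Our lower bound shows that an agent's menu is hard to optimize over, an approach used for auctions by Dobzinski~\cite{dobzinski}.

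\section{Preliminaries}\label{sec:prelim}

There is a set $N$ of $n\ge2$ agents. Agent $i$ privately chooses a contribution $s_i$ from a public interval $S_i=[s_i^{\min},\smax_i]\subset[0,\infty)$. If the center deploys $\bar w\in\R^m$ and pays the agent $p_i$ in total, its utility is
\begin{equation}\label{eq:utility}
u_i=v_i(\bar w,s)-c_i(s_i)+p_i .
\end{equation}
This is the whole-run utility of~\cite{dgn}. Agent $i$ knows its valuation function $v_i$ and its cost $c_i$, and it maximizes the expectation of~\eqref{eq:utility}. Its \emph{loss} $\ell_i(w):=-v_i(w,\smax)$ is continuously differentiable. We write
\[
f:=\frac1n\sum_{j\in N}\ell_j,\qquad f_{-i}:=\frac1{n-1}\sum_{j\ne i}\ell_j,\qquad \wopt:=\arg\min f .
\]
Norms are Euclidean unless marked otherwise, and $B(x,r)$ is a closed ball. The first four assumptions come from~\cite{dgn}.

\begin{assumption}\label{a:deriv}
There are $\tau,\zeta\ge0$ with $\partial v_i/\partial s_i\ge-\tau$ and $c_i'\le\zeta$ everywhere.
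\end{assumption}
\begin{assumption}\label{a:convex}
The function $f$ is $M$-smooth and $\nu$-strongly convex. We put $\kappa:=M/\nu$.
\end{assumption}
\begin{assumption}[Evidence]\label{a:evidence}
After training, each agent $j$ observes $v_j(\bar w,s)$. For all $i$, $w$, $s$ and $\hat s_i\ne s_i$, some $j\ne i$ has $v_j(w,\hat s_i,s_{-i})\ne v_j(w,s)$.
\end{assumption}
\begin{assumption}[Evaluation]\label{a:eval}
At the deployed model, the center can evaluate $v_j(\bar w,\hat s)$ for every agent $j$ and every profile $\hat s$.
\end{assumption}
The next assumption can replace Assumption~\ref{a:eval}. The last one is optional and lets agents use ordinary gradients.
\begin{assumption}\label{a:loo}
Every $f_{-i}$ is $M$-smooth and $\nu$-strongly convex.
\end{assumption}
\begin{assumption}\label{a:hess}
The Hessian of $f$ exists and is $\rho$-Lipschitz in operator norm, where $\rho>0$.
\end{assumption}
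The center knows these constants, a starting point $w^0$, and a bound $R\ge\|w^0-\wopt\|$. When Assumption~\ref{a:loo} is used, $R$ also bounds the distance from $w^0$ to the minimizer of each $f_{-i}$.

\paragraph{Truthfulness.} A \emph{strategy} chooses a contribution and then each report as an arbitrary measurable function of everything the agent has seen and of its private coins. The \emph{truthful strategy} contributes $\smax_i$ and sends the requested quantities.

\begin{definition}[Exact truthfulness]
A mechanism is \emph{exactly truthful} if, for all admissible valuations and costs, the truthful strategy maximizes each agent's expected utility over all strategies when the other agents are truthful.
\end{definition}
The expectation is over coin tosses only. There is no prior on valuations.

\paragraph{Facts from convex optimization.} If $H$ is $M$-smooth and $\nu$-strongly convex with minimizer $x^H$, then $\nabla H$ is $M$-Lipschitz and
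\begin{equation}\label{eq:sc}
\|x-x^H\|\le\frac{\|\nabla H(x)\|}{\nu},\qquad
\frac\nu2\|x-x^H\|^2\le H(x)-H(x^H)\le\frac{\|\nabla H(x)\|^2}{2\nu}.
\end{equation}
From $w^0$, Nesterov's accelerated method uses $T$ gradients to find a point $x$ with $H(x)-H(x^H)\le\frac{M+\nu}2\|w^0-x^H\|^2e^{-T/\sqrt\kappa}$~\cite[Theorem~3.18]{bubeck}. Hence
\begin{equation}\label{eq:agd}
\|x-x^H\|^2\le2\kappa\,\|w^0-x^H\|^2e^{-T/\sqrt\kappa}.
\end{equation}

\section{Examples of valuation functions}

Doshi et al.\ consider valuations $v_i(w,s)=r_i-L_i(w)-\frac1n\sum_js_j^{-\alpha_i}$. Here $L_i$ is a positive definite quadratic, or the regularized cross-entropy of a linear model with inputs of norm at most $B_x$. Each such loss is smooth and strongly convex, so Assumptions~\ref{a:convex} and~\ref{a:loo} hold. Assumption~\ref{a:hess} holds too. Quadratics have constant Hessians. A third directional derivative of the cross-entropy is an average of third central moments of variables bounded by $B_x$, so $\rho=8B_x^3$ suffices.

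Even for quadratics, a one-round guarantee says little about an agent who plans ahead.

\begin{example}[A forward-looking deviation]\label{ex:forward}
In each of its $T$ training rounds, \old{} moves the model by $\frac\eta n\sum_j\hat d_j$, where $\hat d_j$ is the reported gradient of $v_j$. It pays agent $i$ the amount $-\frac\eta{2n}\|\hat d_i\|^2+\frac{\eta}{2n(n-1)}\sum_{j\ne i}\|\hat d_j\|^2$. Take $m=1$, $n=3$, $\ell_1=\frac12(w-2)^2$, $\ell_2=\ell_3=\frac12(w+1)^2$, $\eta=1/M=\frac12$, and $w^0=\wopt=0$.

Under truthful reports the model never moves, and the one-round bounds of~\cite[Theorem~3]{dgn} are all zero. Agent~1 has loss $2$ and pays $\frac14$ per round. If it always reports $0$, it pays nothing. The iterates then move from $0$ towards $-1$, so its loss is at most $\frac92$. It gains at least $T/4-5/2$.
\end{example}

\section{Learning with a secret rounding}\label{sec:rounding}

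A \emph{rounding} is a family of maps $Q_\omega:\R^m\to\R^m$ indexed by a random seed $\omega$. It defines the \emph{rounded losses}
\[
\bar\ell_i(x):=\E_\omega\,\ell_i(Q_\omega(x)),\qquad F:=\frac1n\sum_i\bar\ell_i .
\]
We will deploy $Q_\omega(x^\circ)$, where $x^\circ$ is the exact minimizer of $F$. The center never computes $x^\circ$. It only has to confine $x^\circ$ to a ball on which $Q_\omega$ is constant.

\subsection{Two roundings}

Fix an accuracy $\epsilon>0$ and a number $\delta\in(0,1]$, and let $\Lambda:=7(m+1)^4$.

\paragraph{Dithering.} Let $h:=\epsilon/(2\kappa\Lambda)$, draw $\omega$ uniformly from $[0,1)^m$, and put
\[
Q_\omega(x):=h\big(\lfloor x/h+\omega\rfloor-\omega+\tfrac12\mathbf 1\big).
\]
Then $\bar\ell_i(x)$ is the average of $\ell_i$ over the cube of side $h$ centered at $x$. For a quadratic loss, $\nabla\bar\ell_i=\nabla\ell_i$. For other losses the agent must compute an integral.

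\paragraph{Sparse rounding.} To avoid the integral, we want few possible outcomes at each point. An arbitrary such rounding can make $F$ nonconvex. The following weights prevent this, because they change every quadratic function only by a constant.

\begin{lemma}[Sparse weights]\label{lem:weights}
There are countably many points $y_k\in\R^m$ and a locally finite family of $C^2$ functions $q_k:\R^m\to[0,1]$ with the following properties at every $x$.
\begin{enumerate}[label=(\roman*)]
\item There is an explicit set of at most $(m+1)(2m^2+1)\le\Lambda$ \emph{active} indices, each with $\|y_k-x\|\le\Lambda$. Every other $q_k$ vanishes at $x$ together with its first two derivatives.
\item The numbers $q_k(x)$ form a probability distribution on the points $y_k$. Its mean is $x$, and its covariance does not depend on $x$.
\item For every unit vector $e$, $\sum_k|\partial_eq_k(x)|\le\Lambda$ and $\sum_k|\partial_e^2q_k(x)|\le\Lambda^2$.
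\end{enumerate}
\end{lemma}
\begin{proof}[Proof sketch]
A smooth partition of unity selects one of at most $m+1$ lattice points near $x$. Around that point, a finite-difference stencil matches the first two moments. The full proof is in Appendix~\ref{app:weights}.
\end{proof}

Under Assumption~\ref{a:hess}, let $h:=\min\{\epsilon/(2\kappa\Lambda),\ \delta\nu/(3\kappa\rho\Lambda^7)\}$. Fix a total order on the indices, and split $[0,1)$ in this order into half-open intervals of lengths $q_k(x/h)$. Draw $\omega$ uniformly from $[0,1)$, and put $Q_\omega(x):=hy_k$ if $\omega$ lies in interval $k$. Then $\nabla\bar\ell_i(x)$ is a known linear combination of at most $\Lambda$ values of $\ell_i$.

For either rounding, define
\begin{equation}\label{eq:params}
\Gamma:=\frac{2\Lambda^2}h,\qquad b:=\frac{\delta}{8\kappa\Lambda\Gamma},\qquad \alpha:=1-\frac1{4\kappa},\qquad
T_0:=\Big\lceil\sqrt\kappa\,\ln\frac{2\kappa^3(R+\epsilon)^2}{b^2}\Big\rceil .
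\end{equation}
Let $H_i:=\bar\ell_i$ for dithering and $H_i:=\ell_i$ for sparse rounding, and let $H:=\frac1n\sum_iH_i$.

\begin{lemma}[Properties of the roundings]\label{lem:round}
Suppose Assumption~\ref{a:convex} holds, and for sparse rounding also Assumption~\ref{a:hess}.
\begin{enumerate}[label=(R\arabic*),leftmargin=28pt]
\item $\|Q_\omega(x)-x\|\le\epsilon/2$ for all $\omega$ and $x$.
\item For all $x$ and $r>0$ there is an explicit set of seeds $\mathcal T(x,r)$, of probability at least $1-\Gamma r$, for which $Q_\omega$ is constant on $B(x,r)$.
\item $F$ is $2M$-smooth and $\frac\nu2$-strongly convex, and $\|x^\circ-\wopt\|\le\epsilon/2$.
\item $H$ is $M$-smooth and $\nu$-strongly convex, $\|x^H-x^\circ\|\le b$, and $\|x^H-w^0\|\le R+\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof sketch]
Dithering averages translates of $f$. For sparse rounding, only the cubic Taylor remainder of $f$ affects the derivatives of $F-f$. The full proof is in Appendix~\ref{app:round}.
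\end{proof}

\subsection{The training algorithm}

Algorithm~\ref{alg:train} runs accelerated training, spends one round locating $x^\circ$ in a ball, and shrinks that ball until the rounded model is determined. The map $\Pi_C$ is the projection onto $C$.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Training in \mech{}}\label{alg:train}
\textbf{Center} draws $\omega$ and keeps it secret\;
\tcp{Warm start}
\textbf{Center} runs $T_0$ steps of Nesterov's method from $w^0$ on the averaged reports (truthful: $\nabla H_i$ at the broadcast point), and obtains $x^0$\;
\tcp{Certification}
\textbf{Center} broadcasts $x^0$ and averages the reports (truthful: $\nabla H_i(x^0)$) into $g$\;
$r_0=\|g\|/\nu+b$,\quad $C_0=B(x^0,r_0)$,\quad $t=0$\;
\tcp{Refinement}
\While{$\omega\notin\mathcal T(x^t,r_t)$}{
\textbf{Center} broadcasts $x^t$ and averages the reports (truthful: $\nabla\bar\ell_i(x^t)$) into $g^t$\;
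$x^{t+1}=\Pi_{C_t}\big(x^t-g^t/(2M)\big)$,\quad $r_{t+1}=\alpha r_t$,\quad $C_{t+1}=C_t\cap B(x^{t+1},r_{t+1})$\;
$t\gets t+1$\;
}
\Return $\bar w=Q_\omega(x^t)$\;
\end{algorithm}

A \emph{history} lists the reports, truthful or not, sent before some round. It determines the set $\mathcal E$ of seeds for which that round takes place, and it is \emph{reachable} if $\Pr(\mathcal E)>0$. Before the end of training, the seed affects only the decision to stop. So at a reachable history the seed has its prior law conditioned on $\mathcal E$. The \emph{current set} $C$ is $C_t$ if the coming round is refinement round $t$, and $\R^m$ otherwise.

\begin{proposition}[Reports only select a point to be rounded]\label{prop:secret}
In the setting of Lemma~\ref{lem:round}, fix a reachable history and arbitrary deterministic continuation strategies of all agents. There is a point $x^\infty\in C$, not depending on $\omega$, such that the following hold.
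\begin{enumerate}
\item Almost surely, training stops and $\bar w=Q_\omega(x^\infty)$.
\item $\E[f(\bar w)\mid\mathcal E]=(F(x^\infty)-a)/\Pr(\mathcal E)$, where $a$ does not depend on the continuation strategies. At the empty history, $\E f(\bar w)=F(x^\infty)$.
\item If all further reports are truthful, then $x^\infty=\arg\min_CF$.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof sketch]
Imagine that the center never stops. The nested sets $C_t$ then shrink to a point $x^\infty$, and the real run stops only when the rounding of $x^\infty$ is known. A truthful step never cuts off the best remaining point. The full proof is in Appendix~\ref{app:secret}.
\end{proof}

\section{Exact truthfulness and welfare maximization}\label{sec:main}

\mech{} has three phases. In Phase~1 the agents choose their contributions. Phase~2 is Algorithm~\ref{alg:train}. In Phase~3 the center deploys $\bar w$, collects contribution reports $\hat s_i\in S_i$, and makes all transfers.

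\paragraph{The payments.} Fix $\beta>\zeta+\tau$ and $K>0$, and put $\Delta:=\beta-\zeta-\tau$. Both of our rules contain the subsidy and cross-check of~\cite{dgn},
\[
p_i^{\mathrm{c}}:=\beta\Big(\hat s_i-\frac1{n-1}\sum_{j\ne i}\hat s_j\Big)-\chi_i\,(\beta\hat s_i+K),
\]
where $\chi_i\in\{0,1\}$ records whether another agent contradicts the profile $\hat s$.

\paragraph{The sharing rule (under Assumption~\ref{a:eval}).} The agents simultaneously send $\hat s_i$ and a valuation report $\hat v_i$, whose truthful value is $v_i(\bar w,s)$. Set $\chi_i=1$ if and only if $\hat v_j\ne v_j(\bar w,\hat s)$ for some $j\ne i$. The transfer is
\begin{equation}\label{eq:share}
p_i:=p_i^{\mathrm c}-\big(\hat v_i-v_i(\bar w,\hat s)\big)^2+\ell_i(\bar w)-f(\bar w).
\end{equation}
The first two terms are as in~\cite{dgn}. The last two divide the total loss equally.

\paragraph{The pivot rule (under Assumption~\ref{a:loo}).} The center collects and broadcasts $\hat s$. Each agent $j$ sends a report $\hat\ell_j$ of $\ell_j(\bar w)$ and a flag. A truthful agent raises its flag if and only if its realized valuation differs from $v_j(\bar w,\hat s)$. Set $\chi_i=1$ if and only if some $j\ne i$ raises a flag.

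The center then draws one agent $I$ uniformly. With the other agents alone, it runs $T_0$ steps of Nesterov's method on $f_{-I}$ from $w^0$, and asks for their losses and gradients at the resulting point $z_I$. From these reports it computes
\[
\lambda_I:=f_{-I}(z_I)-\|\nabla f_{-I}(z_I)\|^2/(2\nu).
\]
The transfer is
\begin{equation}\label{eq:pivot}
p_i:=p_i^{\mathrm c}-\mathbf 1\{I=i\}\cdot n\max\Big\{0,\ \sum_{j\ne i}\hat\ell_j-(n-1)\lambda_I\Big\}.
\end{equation}
The subtracted term, the \emph{pivot charge}, is a sampled Clarke-type payment. Sampling payments is a known device~\cite{archer}. Here it replaces $n$ auxiliary runs by one.

\begin{theorem}[\mech{}: exact truthfulness, full contribution, and learning]\label{thm:main}
Suppose Assumptions~\ref{a:deriv}--\ref{a:evidence} hold. Use the sharing rule under Assumption~\ref{a:eval}, or the pivot rule under Assumption~\ref{a:loo}. Use dithering, or sparse rounding if Assumption~\ref{a:hess} holds. Then \mech{} stops almost surely under every strategy profile and satisfies the following.
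\begin{enumerate}
\item \textnormal{(Truthful contribution and valuation reports.)} For every $s$ and $\bar w$, truthful reporting in Phase~3 is optimal when the others report truthfully. A report $\hat s_i\ne s_i$ loses at least $K$. Under the sharing rule, the truthful report is the only best response.

\item \textnormal{(Full contribution and exact truthfulness.)} Suppose the other agents use their truthful strategies, and let $U_i$ be agent $i$'s expected utility from its own. Every strategy of agent $i$ satisfies
\[
\E\,u_i\ \le\ U_i-\E\Big[\Delta\,(\smax_i-s_i)+K\,\mathbf 1\{\hat s_i\ne s_i\}+\frac\nu4\|x^\infty-x^\circ\|^2\Big].
\]

\item \textnormal{(Truthful gradients after every history.)} Let $s=\smax$. At every reachable history of Phase~2, if the others report truthfully from then on, doing the same is optimal among all of agent $i$'s continuation strategies. No joint change of the remaining Phase~2 reports benefits any agent.

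\item \textnormal{(Optimal parameter.)} On the truthful path, $\|\bar w-\wopt\|\le\epsilon$ almost surely. Phase~2 takes $T_0+1+J$ rounds, where
\[
T_0=O\Big(\sqrt\kappa\,\log\frac{2m\kappa\,(1+R/\epsilon)(1+\rho\epsilon/\nu)}{\delta}\Big),\qquad
\Pr(J>t)\le\delta e^{-t/(4\kappa)},\qquad \E J\le\frac\delta\Lambda ,
\]
and $\rho$ is read as $0$ for dithering. With $s=\smax$ and truthful Phase~3 reports, every pure Nash equilibrium of Phase~2 deploys the same model almost surely.

\item \textnormal{(Budget.)} For all reports and coin tosses, $\sum_ip_i\le0$. On the truthful path, the sharing rule has $\sum_ip_i=0$. On that path, the only surplus of the pivot rule is the pivot charge, whose expectation for agent $i$ is at most
\[
\frac{\|\nabla\ell_i(\wopt)\|^2}{(n-1)\nu}+2(n-1)\kappa M\epsilon^2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
The subsidy and cross-check make shirking unprofitable at every deployed model, so it cannot pay in combination with false gradients either. Under both rules, the rest of the utility is a constant minus a positive multiple of $f(\bar w)$. By Proposition~\ref{prop:secret}, truthful reports minimize its expectation exactly. The full proof is in Appendix~\ref{app:main}.
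\end{proof}

\rem{Comparison with \old{}} With dithering and the sharing rule, Theorem~\ref{thm:main} uses only assumptions of~\cite[Theorem~3]{dgn}. It also drops their condition $\eta M_i<n$ on the smoothness constants of the individual losses. Their round bound has the factor $\kappa$ and ours has $\sqrt\kappa$, but ours has $m\kappa$ inside the logarithm.

\rem{What agents compute} With sparse rounding, Phase~2 asks only for ordinary gradients with probability at least $1-\delta$. The refinement rounds cost each agent at most $\Lambda\,\E J\le\delta$ loss evaluations in expectation. The proofs of truthfulness and accuracy never use how $x^0$ was obtained. The warm start can therefore be any training procedure that is independent of $\omega$. Its quality affects only $J$.

\rem{Scope and limitations} Truthfulness is in expectation over the center's coins, for agents who value the deployed model. As in~\cite{dgn}, gradients, arithmetic and realized valuations are exact. A lie that leaves $x^\infty$ unchanged is neither rewarded nor punished. Under the pivot rule, the same is true of flags, loss reports and reports in the auxiliary run. We do not claim that Phase~3 has a unique equilibrium, or that participation is individually rational. The pivot rule does not balance the budget exactly, a familiar obstacle with private valuations~\cite{greenlaffont}.

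\subsection{The cost of determinism}

Fix the contributions at $\smax$. A \emph{first-order mechanism} broadcasts query points one at a time. At each, every agent reports a number and a vector, whose truthful values are its loss and its gradient. The mechanism is \emph{deterministic} if the query points, the model and the transfers are functions of the earlier reports.

Let $\mathcal P$ be the class of profiles in which every $\ell_i$ is $M$-smooth and $\nu$-strongly convex with a $\rho$-Lipschitz Hessian, and the minimizers of $f$ and of all $f_{-i}$ lie in $B(0,R)$.

\begin{theorem}[Deterministic mechanisms need $m$ queries]\label{thm:lower}
Let $n\ge2$, $0<\nu<M$, $\rho>0$ and $R\ge12\epsilon\sqrt{m+1}$. Suppose a deterministic first-order mechanism with at most $T$ queries is exactly truthful on $\mathcal P$, and on the truthful path always deploys a model within $\epsilon$ of $\wopt$. Then $T\ge m$, whatever its transfers.
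\end{theorem}
\begin{proof}[Proof sketch]
The mechanism must give agent~1 its best item from a fixed menu of priced models. With $T$ queries, at most $T+1$ items can be tied for best. A local perturbation argument shows that accuracy forces a tie among $m+1$ items. The full proof is in Appendix~\ref{app:lower}.
\end{proof}

With sparse rounding and the pivot rule, \mech{} is a randomized first-order mechanism: in a refinement round, the center can request the at most $\Lambda$ values and form $\nabla\bar\ell_i$ itself. It makes at most $2T_0+4$ queries in expectation. For fixed $\kappa$, $\delta$ and $\rho\epsilon/\nu$, and $R=12\epsilon\sqrt{m+1}$, this is $O(\log m)$.

\section{Conclusions and future work}

Stopping training after finitely many rounds need not leave any incentive to lie. A secret rounding makes full contribution and truthful gradients an exact equilibrium at the accelerated rate, up to logarithmic terms, and no deterministic first-order mechanism can match this in high dimension. Three questions remain open. Can a randomized mechanism achieve the same with a fixed number of rounds? Do ordinary gradients suffice without a Lipschitz Hessian? Can exactness survive when every gradient is stochastic?

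\appendix
\section{Proofs for Section~\ref{sec:rounding}}

\subsection{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

Write $d:=m+1$. A prime denotes the derivative in $x$ along a fixed unit vector $e$. For $u\in\R^m$, put $u_0:=0$ and $\operatorname{sp}(u):=\max_{0\le a\le m}u_a-\min_{0\le a\le m}u_a$.

\emph{Step 1: few lattice points are near $x$.} We claim that at most $d$ points $z\in\Z^m$ have $\operatorname{sp}(x-z)<1$, and that one of them has $\operatorname{sp}(x-z)\le1-1/d$.

The numbers $0,x_1,\dots,x_m$ cut the circle $\R/\Z$ into at most $d$ open arcs. Choosing $z$ with $\operatorname{sp}(x-z)<1$ means lifting these points into a real interval of length less than $1$, with $0$ lifted to $0$. Such lifts correspond bijectively to the arcs, by cutting the circle inside an arc. The spread of a lift is $1$ minus the length of its arc. The longest arc has length at least $1/d$, which proves the claim.

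\emph{Step 2: a partition of unity.} Let $\vartheta(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. It is $C^2$, takes values in $[0,1]$, and its first two derivatives are bounded by $2$ and $6$. Define
\[
\varphi(u):=\prod_{\substack{0\le a,a'\le m\\ a\ne a'}}\vartheta\big(d\,(1-u_a+u_{a'})\big),\qquad
\varphi_z(x):=\varphi(x-z),\qquad \Phi:=\sum_{z\in\Z^m}\varphi_z,\qquad \psi_z:=\frac{\varphi_z}\Phi .
\]
If $\operatorname{sp}(u)\le1-1/d$, then $\varphi(u)=1$. If $\operatorname{sp}(u)\ge1$, then some factor vanishes at $u$ together with its first two derivatives, and so does $\varphi$. By Step~1, $\Phi\ge1$ and at most $d$ terms matter at each $x$.

There are at most $d^2$ factors. Each has first derivative at most $2\sqrt2\,d\le3d$ and second derivative at most $12d^2$ in absolute value. The product rule gives $\sum_z|\varphi_z'|\le3d^4$ and $\sum_z|\varphi_z''|\le12d^7$. Since $\Phi\psi_z'=\varphi_z'-\psi_z\Phi'$ and $\Phi\psi_z''=\varphi_z''-2\psi_z'\Phi'-\psi_z\Phi''$,
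\begin{equation}\label{eq:psi}
\sum_z|\psi_z'|\le6d^4,\qquad \sum_z|\psi_z''|\le24d^7+36d^8\le48d^8 .
\end{equation}

\emph{Step 3: a stencil with prescribed moments.} Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis. Let $Y$ consist of $0$, the vectors $\pm\mathbf e_a$, and the vectors $\pm\mathbf e_a\pm\mathbf e_{a'}$ with $a<a'$. It has $L:=2m^2+1$ elements. For $c\in\R^m$ and signs $\iota,\iota'\in\{-1,1\}$, put
\[
\sigma_0(c):=\frac1L-\|c\|^2,\qquad
\sigma_{\iota\mathbf e_a}(c):=\frac1L+\frac{c_a^2+\iota c_a}2,\qquad
\sigma_{\iota\mathbf e_a+\iota'\mathbf e_{a'}}(c):=\frac1L+\frac{\iota\iota'c_ac_{a'}}4 .
\]
Summing over the signs gives
\[
\sum_y\sigma_y(c)=1,\qquad\sum_y\sigma_y(c)\,y=c,\qquad\sum_y\sigma_y(c)\,yy^\top=cc^\top+\frac{4m-2}L\,\mathbb I .
\]
Now let $c=(x-z)/L$ with $\operatorname{sp}(x-z)<1$. Then $\|c\|_\infty<1/L$ and $\|c\|^2\le m/L^2\le1/L$, so all the weights are nonnegative. Both $c$ and $c'=e/L$ have $\ell_1$-norm at most $m/L\le\frac13$. Hence
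\begin{equation}\label{eq:sigma}
\sum_y|\sigma_y'|\le\|c'\|_1+5\|c\|_1\|c'\|_1\le1,\qquad\sum_y|\sigma_y''|\le5\|c'\|_1^2\le1 .
\end{equation}

\emph{Step 4: combining the two.} For $k=(z,y)\in\Z^m\times Y$, put
\[
y_k:=z+Ly,\qquad q_k(x):=\psi_z(x)\,\sigma_y\big((x-z)/L\big).
\]
Call $k$ active at $x$ if $\operatorname{sp}(x-z)<1$. This implies $\|x-z\|_\infty<1$, so the family is locally finite. At most $dL$ indices are active, and each has $\|y_k-x\|\le\sqrt m+\sqrt2L\le\Lambda$. This proves (i).

Conditionally on each active $z$, the point $y_k$ has mean $x$ and covariance $L(4m-2)\mathbb I$. The mixture has the same mean and covariance, which proves (ii).

Finally, \eqref{eq:psi} and~\eqref{eq:sigma} give $\sum_k|q_k'|\le6d^4+1\le\Lambda$ and $\sum_k|q_k''|\le48d^8+12d^4+1\le\Lambda^2$, because $d\ge2$. \qed

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

For both roundings, $\|Q_\omega(x)-x\|\le\Lambda h\le\epsilon/(2\kappa)$. This proves (R1).

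\paragraph{Dithering.} Let $\mathcal T(x,r)$ be the event that every coordinate of $x/h+\omega$ is farther than $r/h$ from $\Z$. On this event the floor is constant on $B(x,r)$. The event fails with probability at most $2mr/h\le\Gamma r$, which proves (R2).

The vector $Q_\omega(x)-x$ is uniform on a cube that does not depend on $x$. So $F$ is an average of translates of $f$, and it is $M$-smooth and $\nu$-strongly convex. Also $\|\nabla F-\nabla f\|\le M\Lambda h=\nu\epsilon/2$. Since $\nabla F(x^\circ)=0$, \eqref{eq:sc} gives $\|x^\circ-\wopt\|\le\epsilon/2$. This proves (R3), and (R4) follows because $H=F$.

\paragraph{Sparse rounding.} Each endpoint of an interval is a partial sum of the weights $q_k(x/h)$. By Lemma~\ref{lem:weights}(iii), it is $(\Lambda/h)$-Lipschitz in $x$. Let $\mathcal T(x,r)$ be the event that $\omega$ is farther than $\Lambda r/h$ from both endpoints of its interval at $x$. On this event, $\omega$ stays in the interval with the same index throughout $B(x,r)$. At most $\Lambda$ intervals are nonempty, so the event fails with probability at most $2\Lambda^2r/h=\Gamma r$. This proves (R2).

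Fix $x_0$, and let $P$ be the second-order Taylor polynomial of $f$ at $x_0$. By Lemma~\ref{lem:weights}(ii), $\sum_kq_k(x/h)P(hy_k)-P(x)$ does not depend on $x$. Therefore
\[
F(x)=P(x)+\text{const}+\sum_kq_k(x/h)\,(f-P)(hy_k).
\]
Differentiate at $x_0$. Only indices active at $x_0/h$ contribute, and for these $|(f-P)(hy_k)|\le\rho(\Lambda h)^3/6$. Lemma~\ref{lem:weights}(iii) gives
\[
\|\nabla F(x_0)-\nabla f(x_0)\|\le\frac{\rho\Lambda^4h^2}6,\qquad
\|\nabla^2F(x_0)-\nabla^2f(x_0)\|\le\frac{\rho\Lambda^5h}6\le\frac\nu2 .
\]
So $F$ is $2M$-smooth and $\frac\nu2$-strongly convex. By~\eqref{eq:sc} and the choice of $h$,
\[
\|x^\circ-\wopt\|\le\frac{\rho\Lambda^4h^2}{6\nu}\le\frac{\delta h}{18\kappa\Lambda^3}\le\frac{\delta h}{16\kappa\Lambda^3}=b\le\frac\epsilon2 .
\]
Since $H=f$, this proves (R3) and (R4). \qed

\subsection{Proof of Proposition~\ref{prop:secret}}\label{app:secret}

\emph{Step 1: the infinite run.} Delete the stopping test, and play the continuation strategies forever. The resulting sequence $(x^t,r_t,C_t)$ does not involve $\omega$. By induction on the rounds, the real run coincides with it until the center stops.

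Each $C_t$ is compact and convex, and $x^t\in C_t\subseteq B(x^t,r_t)$. The sets are nested and $r_t=\alpha^tr_0\to0$. So their intersection is a single point $x^\infty\in C$.

\emph{Step 2: the output (Part 1).} By (R2), test $t$ fails with probability at most $\Gamma r_0\alpha^t$. Hence some test succeeds almost surely. If test $t$ succeeds, then $Q_\omega(x^t)=Q_\omega(x^\infty)$, because $x^\infty\in B(x^t,r_t)$.

\emph{Step 3: conditioning (Part 2).} A seed $\omega\notin\mathcal E$ passes a test whose point and radius are determined by the history. Let $t(\omega)$ be the first such test. By Step~2, $Q_\omega(x^\infty)=Q_\omega(x^{t(\omega)})$. Therefore
\[
F(x^\infty)=\Pr(\mathcal E)\,\E[f(\bar w)\mid\mathcal E]+\E\big[f(Q_\omega(x^{t(\omega)}))\,\mathbf 1\{\omega\notin\mathcal E\}\big].
\]
The last term is $a$. It is finite by (R1), and it does not depend on the continuation. At the empty history, $\mathcal E$ contains every seed and $a=0$.

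\emph{Step 4: truthful continuation (Part 3).} Let $u:=\arg\min_CF$. If the certification round is still to come, then $u=x^\circ$. Whatever $x^0$ is, \eqref{eq:sc} and (R4) give $\|x^0-x^\circ\|\le\|\nabla H(x^0)\|/\nu+b=r_0$, so $u\in C_0$. It remains to show that a truthful refinement round keeps $u$ in the current set.

Suppose $u\in C_t\subseteq C$. Then $u$ minimizes $F$ over $C_t$, so $u=\Pi_{C_t}(u-\nabla F(u)/(2M))$. By (R3), the function $\frac12\|x\|^2-F(x)/(2M)$ is convex and $\alpha$-smooth. Its gradient $x-\nabla F(x)/(2M)$ is therefore $\alpha$-Lipschitz. Projections are nonexpansive, so
\[
\|x^{t+1}-u\|\le\alpha\|x^t-u\|\le\alpha r_t=r_{t+1}.
\]
Thus $u\in C_{t+1}$. By induction, $x^\infty=u$. \qed

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The agents' coins are independent of $\omega$, so we may condition on them and apply Proposition~\ref{prop:secret}. This gives almost sure termination. For randomized strategies, $x^\infty$ is a function of those coins.

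\paragraph{A common form of the transfers.} Suppose the agents other than $i$ are truthful in Phase~3. Under the pivot rule, the auxiliary run for $I=i$ starts at $w^0$ and does not involve agent $i$. So $\lambda_i$ is a constant that agent $i$ cannot influence, and $\lambda_i\le\min f_{-i}$ by~\eqref{eq:sc}. The maximum in~\eqref{eq:pivot} therefore equals its second argument. Averaged over $I$, agent $i$'s pivot charge is
\begin{equation}\label{eq:charge}
(n-1)\big(f_{-i}(\bar w)-\lambda_i\big)=nf(\bar w)-\ell_i(\bar w)-(n-1)\lambda_i .
\end{equation}
Under either rule, agent $i$'s utility, averaged over $I$ where relevant, is thus
\begin{equation}\label{eq:common}
-\gamma f(\bar w)+k_i+v_i(\bar w,s)-v_i(\bar w,\smax)-c_i(s_i)+p_i^{\mathrm c}-Z_i .
\end{equation}
For the sharing rule, $\gamma=1$, $k_i=0$ and $Z_i=(\hat v_i-v_i(\bar w,\hat s))^2$. For the pivot rule, $\gamma=n$, $k_i=(n-1)\lambda_i$ and $Z_i=0$.

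\paragraph{Part 1.} This is the cross-check argument of~\cite{dgn}. Agent $i$'s Phase~3 reports enter~\eqref{eq:common} only through $p_i^{\mathrm c}-Z_i$. If $\hat s_i=s_i$, then $\chi_i=0$, and truthful reporting gives $Z_i=0$. Under the sharing rule, any other valuation report gives $Z_i>0$. If $\hat s_i\ne s_i$, Assumption~\ref{a:evidence} gives $\chi_i=1$. The utility then changes by at most $\beta(\hat s_i-s_i)-\beta\hat s_i-K\le-K$.

\paragraph{Part 2.} Let $s_{-i}=\smax_{-i}$. By Assumption~\ref{a:deriv}, for every $w$ the function
\[
s_i\mapsto v_i(w,s_i,\smax_{-i})-c_i(s_i)+\beta s_i
\]
has derivative at least $\Delta$. Together with Part~1, this shows that for every realization of $\bar w$, the quantity~\eqref{eq:common} is at most
\begin{equation}\label{eq:bound}
-\gamma f(\bar w)+k_i'-\Delta(\smax_i-s_i)-K\,\mathbf 1\{\hat s_i\ne s_i\},
\end{equation}
where $k_i':=k_i-c_i(\smax_i)+\beta\big(\smax_i-\frac1{n-1}\sum_{j\ne i}\smax_j\big)$. Equality holds under full contribution and truthful Phase~3 reports. Since $f$ is bounded below, the expected utility is well defined in $[-\infty,\infty)$.

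By Proposition~\ref{prop:secret} and (R3),
\[
\E f(\bar w)=\E F(x^\infty)\ge F(x^\circ)+\frac\nu4\,\E\|x^\infty-x^\circ\|^2 .
\]
The truthful strategy gives $x^\infty=x^\circ$, so $U_i=k_i'-\gamma F(x^\circ)$. Taking expectations in~\eqref{eq:bound} and using $\gamma\ge1$ proves the claim.

\paragraph{Part 3.} By Part~1, agent $i$ may be assumed truthful in Phase~3. With $s=\smax$ and truthful Phase~3 reports, each agent $j$ has expected utility $k_j'-\gamma\,\E[f(\bar w)\mid\mathcal E]$ at the given history. By Part~2 of Proposition~\ref{prop:secret}, this is a decreasing affine function of $F(x^\infty)$. Every profile of continuation strategies has $x^\infty\in C$, and the truthful profile attains $\min_CF$. This covers unilateral and joint deviations, and averaging covers randomized ones.

\paragraph{Part 4.} On the truthful path, $\bar w=Q_\omega(x^\circ)$ almost surely. By (R1) and (R3), $\|\bar w-\wopt\|\le\epsilon$.

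By~\eqref{eq:agd}, \eqref{eq:params} and (R4), $\|x^0-x^H\|\le b/\kappa$. Hence $\|\nabla H(x^0)\|\le\nu b$ and $r_0\le2b$. The number $J$ of refinement rounds exceeds the integer $t$ only if test $t$ fails. So
\[
\Pr(J>t)\le2\Gamma b\,\alpha^t=\frac{\delta\alpha^t}{4\kappa\Lambda},\qquad
\E J=\sum_{t\ge0}\Pr(J>t)\le\frac\delta\Lambda .
\]
For dithering, $(R+\epsilon)/b=32\kappa^2\Lambda^4(1+R/\epsilon)/\delta$. Sparse rounding multiplies this by $\max\{1,\,3\rho\epsilon\Lambda^6/(2\delta\nu)\}$. Substituting into~\eqref{eq:params} gives the bound on $T_0$.

Now fix a pure Nash equilibrium of Phase~2. In each round, the reports of agents $2,\dots,n$ are determined by the past. So agent~1 has a strategy that makes every average equal to its truthful value, and this strategy yields the limit point $x^\circ$. The deviation is unprofitable, so the equilibrium satisfies $F(x^\infty)\le F(x^\circ)$. Hence $x^\infty=x^\circ$ and $\bar w=Q_\omega(x^\circ)$ almost surely.

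\paragraph{Part 5.} The subsidies sum to zero, and so do the terms $\ell_i(\bar w)-f(\bar w)$. Every other term in~\eqref{eq:share} and~\eqref{eq:pivot} is nonpositive. On the truthful path, all of these other terms vanish except the pivot charge.

To bound~\eqref{eq:charge}, write $G:=\|\nabla\ell_i(\wopt)\|$. Since $\nabla f(\wopt)=0$, we have $\|\nabla f_{-i}(\bar w)\|\le G/(n-1)+M\epsilon$. By~\eqref{eq:agd}, $z_i$ is within $b/\kappa\le\epsilon$ of the minimizer of $f_{-i}$. Then~\eqref{eq:sc} and the definition of $\lambda_i$ give
\[
f_{-i}(\bar w)-\min f_{-i}\le\frac{G^2}{(n-1)^2\nu}+\kappa M\epsilon^2,\qquad
\min f_{-i}-\lambda_i\le\frac{\|\nabla f_{-i}(z_i)\|^2}{2\nu}\le\kappa M\epsilon^2 .
\]
Add these inequalities and multiply by $n-1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Types.} Put $\mu:=(M+\nu)/2$ and fix $\ell_j(w)=\frac\mu2\|w\|^2$ for $j\ge2$. A \emph{type} of agent~1 is a pair $x=(\theta,g)\in\R^m\times C_c^\infty(\R^m)$, with valuation
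\[
-\ell_1(w)=V_x(w):=-\frac\mu2\|w\|^2+n\mu\langle\theta,w\rangle+g(w).
\]
Give this space the norm $\|\theta\|+\|g\|_*$, where $\|g\|_*:=\sum_{k=0}^3\sup_w\|D^kg(w)\|$. For a function $\xi$, write $x+\xi$ for $(\theta,g+\xi)$. Let $X$ be the open convex set of types with
\[
\|\theta\|<5\epsilon\sqrt{m+1},\qquad\|g\|_*<\min\{(M-\nu)/2,\ \rho,\ \mu\epsilon\}.
\]
For $x\in X$, the first-order conditions give $\|\wopt-\theta\|\le\epsilon$, and show that the minimizer of each $f_{-i}$ has norm at most $2\|\theta\|+\epsilon\le R$. So these profiles lie in $\mathcal P$.

\paragraph{The menu.} Let $W(x)$ and $P(x)$ be the model and agent~1's transfer on the truthful path. Then $\|W(x)-\theta\|\le2\epsilon$. Type $x$ can imitate type $x'$, so
\begin{equation}\label{eq:ic}
V_x(W(x))+P(x)\ge V_x(W(x'))+P(x')\qquad\text{for all }x,x'\in X.
\end{equation}
Applying this in both directions with one fixed type shows that $P$ is bounded. Hence the closure $\mathcal M$ of $\{(W(x),P(x)):x\in X\}$ is compact.

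Let $\Omega$ be the projection of $\mathcal M$ to $\R^m$, and let $\pi(w):=\max\{p:(w,p)\in\mathcal M\}$. This function is upper semicontinuous on the compact set $\Omega$. Define
\[
U(x):=\max_{w\in\Omega}\,\big(V_x(w)+\pi(w)\big),
\]
and let $D(x)$ be the set of maximizers. By~\eqref{eq:ic}, $W(x)\in D(x)$. The function $V_x$ depends continuously on $x$, uniformly on $\Omega$. So $U$ is continuous and $D$ has a closed graph. By compactness, every neighborhood of $D(x)$ contains $D(x')$ for all $x'$ near $x$.

\smallskip
\emph{Step 1: $|D(x)|\le T+1$ and $D(x)\subseteq B(\theta,2\epsilon)$.}
Let $w\in D(x)$. Add to $x$ a small nonnegative bump $\xi$ with a unique maximum at $w$. Then $D(x+\xi)=\{w\}$, so $w=W(x+\xi)\in B(\theta,2\epsilon)$. If $w$ is not queried in the run on $x$, choose $\xi$ to vanish near all the query points. The run is then unchanged, so $w=W(x)$. Thus $D(x)$ contains only query points and $W(x)$.

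\smallskip
\emph{Step 2: if $D$ is single-valued on an open convex set $O\subseteq X$, then $W$ is constant on $O$.}
On $O$ we have $D=\{W\}$, so $W$ is continuous there. For a partial transcript $\mathcal H$, let $O(\mathcal H)$ be the set of types in $O$ whose run begins with $\mathcal H$. It is defined by prescribed values and gradients at prescribed points, so it is convex. We show by backward induction on the length of $\mathcal H$ that $W$ is constant on $O(\mathcal H)$. This is clear for complete transcripts.

Let $y$ be the query that follows $\mathcal H$. Take $x_0,x_1\in O(\mathcal H)$, and put $x_t:=(1-t)x_0+tx_1$ for $t\in[0,1]$. Suppose $W(x_t)\ne y$. Choose $\xi\in C_c^\infty$ equal to $1$ near $y$, with $W(x_t)$ outside its support. For $t'\in[0,1]$ close to $t$, consider the type
\[
x':=x_t+(t'-t)\,\xi\cdot(V_{x_1}-V_{x_0})\ \in O .
\]
The function $V_{x_1}-V_{x_0}$ and its gradient vanish at the query points of $\mathcal H$, so $x'\in O(\mathcal H)$. Near $y$ we have $V_{x'}=V_{x_{t'}}$. So $x'$ and $x_{t'}$ also give the same next answer, and the induction hypothesis yields $W(x')=W(x_{t'})$.

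By continuity, $W(x')$ lies outside the support of $\xi$ when $t'$ is close enough to $t$. Then $V_{x'}$ and $V_{x_t}$ agree at both $W(x')$ and $W(x_t)$. Since $W(x')$ is optimal for $x'$, it is also optimal for $x_t$. Hence $W(x_{t'})=W(x')=W(x_t)$.

So the continuous path $t\mapsto W(x_t)$ is locally constant wherever it differs from $y$. Its image is countable and connected, hence a single point. This completes the induction, and the empty transcript gives the claim.

\smallskip
\emph{Step 3: if $|D(x')|\le|D(x)|$ for all $x'$ near $x$, then $D(x')\subseteq D(x)$ for all $x'$ near $x$.}
Write $D(x)=\{w_1,\dots,w_k\}$. Take disjoint closed balls $B_a$ centered at the $w_a$, and functions $\xi_a\in C_c^\infty$ equal to $1$ on $B_a$ and to $0$ on the other balls. Fix an open neighborhood $\mathcal N\subseteq X$ of $x$ on which $|D|\le k$ and $D\subseteq\bigcup_aB_a$.

Let $U_a(x')$ be the maximum of $V_{x'}+\pi$ over $\Omega\cap B_a$, and let $D_a(x')$ be the set of maximizers. Each $U_a$ is continuous, and $U_a(x)=U(x)$. For $x'$ close to $x$, the type
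\[
x'':=x'+\sum_a\big(U(x)-U_a(x')\big)\,\xi_a
\]
lies in $\mathcal N$, and its $k$ local maxima are equal. So $D(x'')=\bigcup_aD_a(x')$. This is a disjoint union of $k$ nonempty sets, and it has at most $k$ elements. Hence every $D_a(x')$ is a singleton.

Now fix $a$ and a number $\eta>0$ with $x+\eta\xi_a\in\mathcal N$. For all $x'$ in a small open ball around $x$, we have $D(x'+\eta\xi_a)=D_a(x')$, which is a singleton. Step~2, applied to the translated ball, gives $D_a(x')=D_a(x)=\{w_a\}$. Since $D(x')\subseteq\bigcup_aD_a(x')$, the claim follows.

\smallskip
\emph{Step 4: a tie among $m+1$ items.}
For $j=0,\dots,m$, let $X_j$ be the open set of types in $X$ with $\|\theta\|^2<25\epsilon^2(j+1)$. We show by induction that some $x\in X_j$ has $|D(x)|\ge j+1$. The case $j=0$ is immediate.

Let $1\le j\le m$, and let $x=(\theta,g)\in X_{j-1}$ have $|D(x)|\ge j$. Suppose for contradiction that $|D|\le j$ throughout $X_j$. Then $D(x)=\{w_1,\dots,w_j\}$. The differences $w_a-w_1$ span a space of dimension less than $m$. Choose a unit vector $e$ orthogonal to them, with $\langle e,\theta\rangle\le0$.

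For $t\in[0,5\epsilon]$, the type $x_t:=(\theta+te,g)$ lies in $X_j$, because $\|\theta+te\|^2\le\|\theta\|^2+25\epsilon^2$. Moreover, $V_{x_t}+\pi$ takes a common value on $w_1,\dots,w_j$. Consider the set of $t\in[0,5\epsilon]$ with $D(x_t)=D(x)$, which contains $0$.
\begin{itemize}
\item It is closed. At a limit point, the closed graph gives $D(x)\subseteq D(x_t)$, and $|D(x_t)|\le j$.
\item It is open. For $t'$ near such a $t$, Step~3 shows that $D(x_{t'})$ is a nonempty subset of $D(x)$, and all elements of $D(x)$ are tied.
\end{itemize}
Hence $D(x_{5\epsilon})=D(x)$. By Step~1, $w_1$ is then within $2\epsilon$ of both $\theta$ and $\theta+5\epsilon e$, which is impossible. This completes the induction.

Taking $j=m$ and using Step~1 gives $m+1\le T+1$. \qed

\end{document}
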